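# UNIVERSAL PIECEWISE LINEAR REGRESSION OF INDIVIDUAL SEQUENCES: SHARP BOUNDS FOR LARGE WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the min-max regret of $p$-th order piecewise linear regression with $J$ regions, where the regression vector consists of $p\ge2$ consecutive samples of a bounded sequence. Zeitler, Singer and Kozat proved the lower bound $(1-o(1))Jp\ln n$ for concentric regions. We improve this bound by determining how the regret grows with the size $W$ of the batch weights. For one region, writing $p-1=2m+r$ with $r\in\{0,1\}$, the regret is asymptotic to
$$\ln n+2m\ln(nW+W^2)+r\ln(n+W^2).$$
For the worst partition into $J\ge2$ regions, it is asymptotic to $Jp\ln n+2J(p-1)\ln W$. For $J\ge2$ concentric regions we add $2((J-1)(p-2)+1)\ln W$ to the known bound, which is tight for $p=2$. With unrestricted weights the regret is exactly $n$.

***Index Terms***— Regression, piecewise linear models, tapped delay line, regret, minimax methods

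## 1. INTRODUCTION

Let $x^n$ be a sequence of outcomes and $y^n$ a sequence of observations, both deterministic, with $|x[t]|\le A_x$, $|y[t]|\le A_y$ and $y[t]=0$ for $t\le0$. A sequential regressor estimates $x[t]$ from $x^{t-1}$ and $y^t$ and is charged the squared error. It competes with a batch regressor that is chosen in hindsight and is piecewise linear in the window $\underline y[t]=[y[t],\dots,y[t-p+1]]^{\mathrm T}$. We normalize to $A_x=A_y=1$. In general, all regrets below are multiplied by $A_x^2$.

Logarithmic regret bounds for this game come from machine learning [3, 4] and signal processing [1, 5]. Zeitler, Singer and Kozat [1] proved the lower bound $(1-\epsilon)Jp\ln(n/J)-O(1)$ for $J$ concentric regions. Their observation sequence is fixed in advance. By a theorem of Gaillard et al. [6], no such sequence can force a regret above $Jp\ln(1+n/(Jp))+Jp$. Chen et al. [7] showed that adaptively chosen regression vectors can force linear regret against unrestricted weights in dimension two or more. Their vectors are unconstrained, whereas two successive windows share $p-1$ samples.

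We treat the range between these results and keep the overlap of the windows. The overlap turns out to affect the leading constant.

## 2. PIECEWISE LINEAR REGRESSION AND UPPER BOUNDS ON THE REGRET

Fix $p\ge2$ and a known partition $\mathcal R_1,\dots,\mathcal R_J$ of $[-1,1]^p$. Put $s[t]=j$ when $\underline y[t]\in\mathcal R_j$. For $w=(w_1,\dots,w_J)\in\mathbb R^{Jp}$, let
$$f_w[t]=w_{s[t]}^{\mathrm T}\underline y[t],\qquad \mathcal L(w)=\sum_{t=1}^n(x[t]-f_w[t])^2 .$$
We study
$$R_n(W)=\inf_q\sup_{x^n,y^n}\Big\{\sum_{t=1}^n(x[t]-\tilde x_q[t])^2-\inf_w\Big(\mathcal L(w)+\frac{\|w\|^2}{W^2}\Big)\Big\},\tag{1}$$
where $q$ ranges over all sequential regressors, which may know $n$ and $W$. The penalty is the term $\delta\|w\|^2$ of [1, Eq. (2)], with $W=A_y/\sqrt\delta$.

The quantity bounded from below in [1] is $R_n(\infty)$. Since $R_n(W)$ is nondecreasing in $W$, each of our lower bounds also applies to it. The regressor of [5], with its dependence on $\delta$ made explicit through (4) below, gives
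$$R_n(W)\le Jp\ln n+2Jp\ln W+O(1).\tag{2}$$

Until Section 5, $W=W_n$ is any sequence with $1\le W\le\exp(n^{1/4})$, $n$ is large, and $\ell=\ln(nW)$. Constants $C,c>0$ never depend on $n$ or $W$. Write $p-1=2m+r$ with $r\in\{0,1\}$, and set
$$\Gamma(n,W)=\ln n+2m\ln(nW+W^2)+r\ln(n+W^2).\tag{3}$$

**Theorem 1:** *(a) If $J_0$ of the regions have the origin in their closure, then*
$$R_n(W)\le Jp\ln n+2\big(J(p-2)+J_0\big)\ln W+O(\ln\ell).$$
*(b) If $J=1$, then $R_n(W)\le\Gamma(n,W)+O(\ln\ell)$.*

We use two published results for outcomes in $[-1,1]$.

- *Aggregation* [2, 3]. Given sequential regressors with prior weights $\pi_k$, there is one whose loss exceeds that of the $k$-th by at most $2\ln(1/\pi_k)$, for every $k$.
- *The Vovk–Azoury–Warmuth regressor* [3, 4]. For any matrix $\Lambda\succ0$ and regression vectors with Gram matrix $G$, its loss is, for every $w$, at most
$$\mathcal L(w)+w^{\mathrm T}\Lambda w+\ln\det(I+\Lambda^{-1}G).\tag{4}$$

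The regions can be handled separately. In one region, let $w\in\mathbb R^p$ minimize the penalized loss. The normal equations give $w^{\mathrm T}Gw+\|w\|^2/W^2\le(n\,w^{\mathrm T}Gw)^{1/2}$, so
$$w^{\mathrm T}Gw\le n,\qquad \|w\|\le W\sqrt n.\tag{5}$$
Let $S$ be the least power of two that is at least $\max(1,\|w\|)$. It takes $O(\ell)$ values, so by aggregation we may treat it as known, at a cost of $O(\ln\ell)$. For each fixed $k>0$,
$$k\max\{0,\ln(S/W)\}\le \frac{\|w\|^2}{2W^2}+O(1).\tag{6}$$
Thus half of the penalty pays for replacing $S$ by $W$ in the bounds below.

### 2.1. Proof of Part (a)

Take $\Lambda=I/S^2$. All eigenvalues of $\Lambda^{-1}G$ are at most $pnS^2$. The smallest is at most $Cn$: this is clear if $S=1$, and otherwise follows from (5) and $\|w\|>S/2$. Hence (4) is at most $\mathcal L(w)+p\ln n+2(p-1)\ln S+O(1)$.

Now let the region be bounded away from the origin. Let $e$ be the unit vector along the first window that falls in it, and write $w=\alpha e+u$ with $u\perp e$. Let $S_1\le S$ be the least power of two that is at least $\max(1,|\alpha|)$. We may treat it as known too. Predict zero on the first visit, and afterwards use $\Lambda=I/S^2+ee^{\mathrm T}/S_1^2$, so that $w^{\mathrm T}\Lambda w\le2$.

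We claim that two eigenvalues of $\Lambda^{-1}G$ are at most $CnS_1^2$. If $\|u\|<S/4$, then $S\le4S_1$ and the claim is immediate. Otherwise, (5) gives $u^{\mathrm T}Gu\le CnS_1^2$, and every $v=\beta e+\gamma u$ satisfies
$$v^{\mathrm T}Gv\le Cn(\beta^2+\gamma^2S_1^2),\qquad v^{\mathrm T}\Lambda v\ge\beta^2/S_1^2+\gamma^2/16 .$$
The claim follows from the Courant–Fischer theorem.

The log-determinant is therefore at most $p\ln n+2(p-2)\ln S+4\ln S_1+O(1)$. On the first visit we lose at most 1, while $w$ loses at least $(c|\alpha|-1)_+^2\ge4\ln S_1-O(1)$. Applying (6) and summing over the regions proves (a). ∎

### 2.2. Proof of Part (b)

We quantize the filter in cascade form, a standard device of filter design [11]. Regard $w$ as a polynomial in the delay operator $D$, and factor it as
$$w(D)=g\prod_{i=1}^{p-1}F_i,\qquad F_i=1-\lambda_iD\ \text{ or }\ F_i=D-\lambda_i,\qquad|\lambda_i|\le1 .$$
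Here $g$ is real and the nonreal factors occur in conjugate pairs. By Jensen's formula, $|g|$ is the geometric mean of $|w|$ on the unit circle, so $|g|\le\|w\|\le S$.

*Sensitivity to one factor.* Consider any filter of this form, possibly complex, with $|g|\le S$ and with output $f$ satisfying $\|f\|\le C\sqrt n$ on $t=1,\dots,n$. Let $v$ be the output when $F_i$ is omitted, so that $|v[t]|\le2^pS$. Let $N_1$ and $N_0$ be the norms of $v$ on $1,\dots,n$ and on $0,\dots,n-1$. If $N_1>0$, then $0\le N_1-N_0\le CS^2/N_1$. With $\kappa=1-|\lambda_i|$, both kinds of factor give
$$C\sqrt n\ge\|f\|\ge N_0-|\lambda_i|N_1\ge\kappa N_1-CS^2/N_1 .$$
Together with $N_1^2\le CnS^2$, this yields $N_1\le C/\tau(\kappa)$, where
$$\tau(\kappa)^{-2}=\min\Big\{nS^2,\ \frac n{\kappa^2}+\frac{S^2}{\kappa}\Big\}.$$
Moving $\lambda_i$ by at most $\tau(\kappa)$ therefore changes the output by $O(1)$ in norm.

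*Number of quantization points.* Split the unit disc into $O(\ln n)$ dyadic annuli $\sigma/2<\kappa\le\sigma$ and a last annulus $0\le\kappa\le\sigma$ with $\sigma\le1/n$. On each, let $\tau_*$ be the infimum of $\tau$. Using $\min(\sigma nS^2,4n/\sigma)\le2nS$ on the dyadic annuli, we have in all cases
$$\sigma/\tau_*^2+1/\tau_*\le C(nS+S^2),\qquad 1+\sigma/\tau_*\le C(\sqrt n+S).$$
Up to constants, the left sides bound the sizes of a $\tau_*$-net of the annulus and of its intersection with the real axis. So a conjugate pair needs $O(\ell(nS+S^2))$ points, and a real $\lambda_i$ needs $O(\ell(\sqrt n+S))$.

Round the $\lambda_i$ one at a time, sending conjugates to conjugates. Then round $g$ with error at most $\max(1,|g|)/\sqrt n$. This needs $O(\ell\sqrt n)$ values and also changes the output by $O(1)$. By (5), the bound $\|f\|\le C\sqrt n$ holds at every step.

The resulting real filter $w'$ lies in a set $\mathcal N_S$ that does not depend on the data. Since $(\sqrt n+S)^2\le2(nS+S^2)$, the count is largest, up to constants, when there are $m$ conjugate pairs. Hence
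$$2\ln|\mathcal N_S|\le\Gamma(n,S)+O(\ln\ell).$$

Finally, $\tau\le n^{-1/2}$ gives $\|w'-w\|\le CS/\sqrt n$. As $\nabla\mathcal L(w)=-2w/W^2$,
$$\mathcal L(w')=\mathcal L(w)+\|f_{w'}-f_w\|^2-\frac{2w^{\mathrm T}(w'-w)}{W^2}\le\mathcal L(w)+\frac{\|w\|^2}{2W^2}+O(1).$$
Aggregating over $\mathcal N_S$ and applying (6) proves (b). ∎

## 3. LOWER BOUND ON THE REGRET FOR A SINGLE REGION

We begin with $J=1$ and show that no sequential regressor improves on Theorem 1(b) to first order.

**Theorem 2:** *If $J=1$, then $R_n(W)=(1+o(1))\,\Gamma(n,W)$.*

For $W=n^a$, the coefficient of $\ln n$ is thus
$$1+2m\max(1+a,2a)+r\max(1,2a).$$
It changes slope at $a=1$ when $p\ge3$, and at $a=1/2$ when $p$ is even.

### 3.1. Proof of the Theorem

We reduce the problem to identifying a filter while keeping its output small. Bounding regret by mutual information is the redundancy–capacity method [8]. Amplifying a probe as the estimate improves follows the idea of feedback coding [9], whose connection with unstable modes is described in [10].

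Fix $\epsilon\in(0,1)$. Let $\Theta\subset\mathbb R^{Jp}$ be a finite set with $\ln|\Theta|=O(\ell)$ and $\|w\|\le CW$ on $\Theta$. Here $J$ is arbitrary. A *probing rule* chooses $y[t]\in[-1,1]$ as a function of estimates $\hat w[0],\dots,\hat w[t-1]\in\Theta$. Call $\hat w[t]$ *accurate* for $w$ if
$$\sum_{k\le t}\big(f_{\hat w[t]}[k]-f_w[k]\big)^2\le b,\qquad b=8\ln(n^2|\Theta|)=O(\ell).$$
Call the rule *admissible* if, for every $w\in\Theta$ and every sequence of estimates:

1. $|f_w[t]|\le\epsilon$ whenever all estimates before time $t$ are accurate;
2. $\hat w[n]=w$ whenever all estimates up to time $n$ are accurate.

**Lemma 1:** *If an admissible rule exists, then $R_n(W)\ge2(1-\epsilon^2)\ln|\Theta|-O(1)$.*

To prove the lemma, draw $w$ uniformly from $\Theta$. Let $\hat w[t]$ be the least squares estimate over $\Theta$ after $t$ samples, with a fixed rule for ties. Let $\phi_t$ be $f_w[t]$ clipped to $[-\epsilon,\epsilon]$, and draw $x[t]\in\{-1,1\}$ with conditional mean $\phi_t$. Put $\xi_t=x[t]-\phi_t$. Note that $y^t$ is a function of $x^{t-1}$. It suffices to bound the expected regret under this distribution.

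For $w'\in\Theta$, put $\Delta_k=f_{w'}[k]-f_w[k]$. Given $w$, Hoeffding's lemma shows that
$$M_t=\exp\sum_{k\le t}\big(\Delta_k\xi_k/2-\Delta_k^2/8\big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-n^{-2}$ we have $\ln M_t\le b/8$ for all $t$ and $w'$. Call this event $\Omega$.

On $\Omega$, suppose that all estimates before time $t$ are accurate. By condition 1, no clipping has occurred up to time $t$. The least squares property of $w'=\hat w[t]$ then gives $\sum\Delta_k^2\le2\sum\Delta_k\xi_k$, so $\sum\Delta_k^2\le8\ln M_t\le b$. By induction, on $\Omega$ all estimates are accurate, no clipping occurs, and $\hat w[n]=w$.

### 3.2. Loss of the Sequential Regressor

Let $\bar\phi_t=\mathrm E[\phi_t\mid x^{t-1}]$. Every sequential regressor has expected loss at least $\sum\mathrm E\xi_t^2+\sum\mathrm E(\phi_t-\bar\phi_t)^2$. The relative entropy between signs with means $\phi,\bar\phi\in[-\epsilon,\epsilon]$ is
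$$\int_{\bar\phi}^{\phi}\frac{\phi-u}{1-u^2}\,du\le\frac{(\phi-\bar\phi)^2}{2(1-\epsilon^2)} .$$
The chain rule for mutual information and Fano's inequality now give
$$\sum_t\mathrm E(\phi_t-\bar\phi_t)^2\ge2(1-\epsilon^2)I(w;x^n)\ge2(1-\epsilon^2)\ln|\Theta|-O(1).$$

### 3.3. Loss of the Batch Regressor

On $\Omega$, the penalized loss of $w$ is at most $\sum\xi_t^2+C$. Off $\Omega$, the zero vector has loss $n$. The expected batch loss is thus at most $\sum\mathrm E\xi_t^2+O(1)$. Subtracting it proves Lemma 1. ∎

A first consequence is that the bound of [1] does not require concentric regions.

**Corollary 1:** *If every region spans $\mathbb R^p$, then $R_n(W)\ge(1-o(1))Jp\ln n$.*

*Proof.* We may take $W=1$. Let $\Theta$ be a grid of spacing $\ell/\sqrt n$ in $[0,\epsilon/p]^{Jp}$. Let $y^n$ repeat a fixed string whose windows include a basis from each region. All outputs are at most $\epsilon$ in modulus. An accurate final estimate is within $C\sqrt{\ell/n}$ of $w$, and hence equals $w$. Apply Lemma 1 and let $\epsilon\to0$. ∎

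### 3.4. Choice of the Filters

Return to $J=1$. By passing to subsequences, we may assume that $\ln W/\ln n\to a\in[0,\infty]$. If $a=0$, Corollary 1 suffices, so let $a>0$. Put $T=\lceil\ell^2\rceil$.

Fix distinct points $\omega_1,\dots,\omega_{p-1}$ on the unit circle, consisting of $m$ nonreal conjugate pairs and, if $r=1$, the point 1. Let $\Theta$ consist of the real filters
$$w(D)=g\prod_{i=1}^{p-1}(1-\lambda_iD).$$
The gain $g$ ranges over a grid of spacing $W\ell/\sqrt n$ in $[W,2W]$. Conjugate $\omega_i$ carry conjugate zeros $\lambda_i$, and $\omega_i=1$ carries a real zero. Each pair ranges over a square grid and the real zero over a real grid, as follows. Counts are given up to factors $\ell^{O(1)}$.

| Type | Used for | Range of $\lambda_i$ | Spacing | Count |
|---|---|---|---|---|
| resonant | pairs, if $a<1$ | within $T^{-2}$ of $\omega_i$ and within $1/W$ of the unit circle | $\ell/(W\sqrt n)$ | $nW$ |
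| growing | pairs, if $a\ge1$ | within $T^{-2}$ of $e^{1/T}\omega_i$ | $1/W$ | $W^2$ |
| growing | real zero, if $a\ge1/2$ | within $T^{-2}$ of $e^{1/T}$ | $1/W$ | $W$ |
| idle | real zero, if $a<1/2$ | within $T^{-2}$ of $1$ | $\ell/\sqrt n$ | $\sqrt n$ |

Thus $2\ln|\Theta|=(1+o(1))\Gamma(n,W)$. It remains to construct an admissible rule.

### 3.5. Construction of the Observation Sequence

Let $\eta>0$ be a small constant. The rule has two phases. The first has length between $n/4$ and $n/4+T$, and the second consists of blocks of length $T$, the last of which ends at time $n$.

*First phase.* Set $y[t]=\eta/W$ when $p$ divides $t$, and $y[t]=0$ otherwise. From the end of this phase on, every accurate estimate satisfies $\|\hat w-w\|\le CW\sqrt{\ell/n}$, so $\hat g=g$. Write $P(z)=\prod_i(z-\lambda_i)$, and define $\hat P$ likewise. Evaluating $\hat P-P$ at $\lambda_i$ and using the separation of the $\omega_i$, we get
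$$|\hat\lambda_i-\lambda_i|\le C\sqrt{\ell/n}.\tag{7}$$
In particular, an idle zero is identified exactly.

*Second phase.* Set $y[t]=(\eta/W)\sum_i\zeta_i[t]$, with one tone $\zeta_i$ for each zero that is not idle. A tone is zero until it starts. In each block it has a level $\rho_i$ and a multiplier $\mu_i$, computed from the estimate available at the start of the block. Let $\Pi_i[t]$ be the product of its multipliers, one per sample, since it started.

- A resonant tone starts in the first block. In the $k$-th block, $\mu_i=\hat\lambda_i/|\hat\lambda_i|$, $\rho_i=\min(k,W)$ and $\zeta_i[t]=\rho_i\Pi_i[t]$.
- A growing tone occupies the last $\lfloor\ln W\rfloor$ blocks. In the $k$-th of these, $\mu_i=\hat\lambda_i$, $\rho_i=e^k$ and $\zeta_i[t]=\Pi_i[t]$.

There are enough blocks because $T\ell=o(n)$. A growing tone has $\ln|\mu_i|=1/T+O(T^{-2})$ and lasts at most $T\ell$ samples. Hence $\rho_i/3\le|\zeta_i[t]|\le2\rho_i\le2W$ for both kinds of tone. Conjugate zeros have conjugate tones, so $y[t]$ is real, and $|y[t]|\le1$ for small $\eta$.

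*Tracking.* We claim that, while the earlier estimates are accurate, each tone that has started satisfies
$$\rho_i|\mu_i-\lambda_i|\le2.\tag{8}$$
This is clear in the first block of a tone. Suppose it holds in some block, and let $\hat w$ be an accurate estimate made at the end of that block or later. At the $T-p+1$ times whose windows lie inside the block,
$$f_{\hat w}[t]-f_w[t]=\frac{g\eta}{W}\sum_i\mu_i^{1-p}(\hat P-P)(\mu_i)\,\zeta_i[t].$$
The Gram matrix of the sequences $(\mu_i^t)_{0\le t\le T-p}$ has diagonal entries at least $T-p$. Its other entries are $O(1)$, since they are geometric sums with bounded terms and ratios bounded away from 1. Therefore the sum $\mathcal E$ of $(f_{\hat w}-f_w)^2$ over the block satisfies
$$\mathcal E\ge cT\sum_i\rho_i^2\,|(\hat P-P)(\mu_i)|^2 .$$
With $Q_i(z)=\prod_{k\ne i}(z-\lambda_k)$, we have
$$(\hat P-P)(\mu_i)=(\lambda_i-\hat\lambda_i)\hat Q_i(\mu_i)+(\mu_i-\lambda_i)(\hat Q_i-Q_i)(\mu_i).$$
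Here $|\hat Q_i(\mu_i)|\ge c$, and (7) gives $|(\hat Q_i-Q_i)(\mu_i)|\le C\sqrt{\ell/n}$. Using (8), we obtain
$$\rho_i|\hat\lambda_i-\lambda_i|\le C\sqrt{\mathcal E/T}+C\sqrt{\ell/n}.\tag{9}$$
Since $\mathcal E\le b=O(\ell)$, the right side is $o(1)$. In the next block the level rises by a factor of at most $e$, and the new multiplier is within $1/W$ of $\hat\lambda_i$. So (8) holds there as well.

*Condition 1.* The signal $(1-\lambda_iD)\zeta_i[t]$ equals $(\mu_i-\lambda_i)\zeta_i[t-1]$, plus a term of modulus at most 2 when the tone starts or a resonant level rises. By (8), its modulus is at most 6. Apply the remaining factors of $w$ and add the response to the first phase. This gives $|f_w[t]|\le C_p\eta$, where $C_p$ depends only on $p$. Choose $\eta\le\epsilon/C_p$.

*Condition 2.* Apply (9) to the final estimate. For a growing zero, the last block has $\rho_i\ge W/e$, so $|\hat\lambda_i-\lambda_i|=o(1/W)$. Resonant zeros occur only when $a<1$, and then at least $n/(2T)$ blocks have $\rho_i=W$. One of these has $\mathcal E\le2bT/n$, so $|\hat\lambda_i-\lambda_i|\le C\sqrt{\ell/n}/W$. Both errors are below the grid spacing, so $\hat w[n]=w$.

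The rule is admissible. Since $\epsilon$ is arbitrary, Lemma 1 and Theorem 1(b) prove Theorem 2. ∎

## 4. LOWER BOUND ON THE REGRET FOR SEVERAL REGIONS

With $J\ge2$, the observation sequence can switch between filters, and this increases the regret. We consider two families of partitions.

The regions are *concentric* if $\mathcal R_1=K_1$ and $\mathcal R_j=K_j\setminus K_{j-1}$, where the $K_j$ are convex bodies with $0\in\operatorname{int}K_1$, $K_{j-1}\subset\operatorname{int}K_j$ and $K_J=[-1,1]^p$.

They are *wedges* if $s[t]=j$ whenever $y[t]/y[t-p+1]\in I_j$, where $I_1,\dots,I_J$ partition the real line into intervals of positive length. Windows with $y[t-p+1]=0$ may be assigned arbitrarily. Splitting by the sign of $y[t]\,y[t-p+1]$ is an example.

**Theorem 3:** *Let $J\ge2$.*

*(a) For concentric regions,*
$$R_n(W)\ge(1-o(1))\Big[Jp\ln n+2\big((J-1)(p-2)+1\big)\ln W\Big].$$
*(b) For wedges,*
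$$R_n(W)=(1+o(1))\big[Jp\ln n+2J(p-1)\ln W\big].$$

By Theorem 1(a), wedges are asymptotically the worst partitions into $J$ regions. For concentric regions $J_0=1$, so the leading terms of the two bounds differ by $2(p-2)\ln W$, whatever the value of $J$. For $p=2$ they agree.

### 4.1. Proof of the Theorem

Call a region *active* unless it is the outermost concentric region $\mathcal R_J$. We take $\Theta$ to be a product over the regions. Let $\sigma$ and then $\eta$ be small constants.

- For a wedge, or the concentric region $\mathcal R_1$, put $d=p-1$ and $w_j=(g,-g\theta)$ with $\theta\in\mathbb R^d$.
- For a concentric region with $1<j<J$, put $d=p-2$ and $w_j=(g,-g\theta,h)$ with $\theta\in\mathbb R^d$. Fix an interior point $\gamma_je_p$ of this region, with $\gamma_j>0$.
- For the inactive region, let $w_j$ range over a grid of spacing $\ell/\sqrt n$ in $[0,\eta]^p$.

Here $g\in[W,2W]$ has spacing $W\ell/\sqrt n$, and $h\in[0,\eta]$ has spacing $\ell/\sqrt n$. The vector $\theta$ ranges over a grid of spacing $\ell/(W\sqrt n)$ in a cube $\theta_j^0+[-\sigma,\sigma]^d$, whose center is specified below.

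An active region contributes $p\ln n+2d\ln W-O(\ln\ell)$ to $2\ln|\Theta|$, and the inactive region contributes $p\ln n-O(\ln\ell)$. These sum to the expressions in the theorem. It again suffices to find an admissible rule.

A *probe at level* $\rho\in[1,W]$ for an active region is a window in that region of the form
$$\frac{\eta\rho}{W}(\hat\theta^{\mathrm T}u,\,u)\qquad\text{or}\qquad\frac{\eta\rho}{W}(\hat\theta^{\mathrm T}u,\,u,\,0)+\gamma_je_p ,$$
according as $d=p-1$ or $d=p-2$. The norm of $u$ must be bounded by a constant independent of $\eta$. The output on a probe is $(g\eta\rho/W)(\hat\theta-\theta)^{\mathrm T}u$, plus $h\gamma_j$ in the second case.

A *sweep* is a stretch of $O(1)$ samples with two properties. Every window that falls in an active region is a probe at the current level. Moreover, the probes of each active region satisfy $\sum uu^{\mathrm T}\succeq I$.

Sections 4.2 and 4.3 construct sweeps. They also construct a first phase of about $n/2$ samples, with outputs $O(\eta)$, after which accurate estimates have the correct values of all parameters other than the vectors $\theta$.

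Given these, run stages $k=0,1,\dots$ until time $n$. Stage $k$ consists of $T=\lceil\ell^2\rceil$ sweeps at level $\rho=\min(2^k,W)$, using the estimate available at its start. We claim that $\rho\|\hat\theta-\theta\|\le1$ in every active region while the estimates are accurate. This holds for $k=0$ if $\sigma$ is small.

For any later accurate estimate $\hat\theta'$, the output error on a probe is $(g\eta\rho/W)(\theta-\hat\theta')^{\mathrm T}u$. After $N$ sweeps at level $\rho$, accuracy therefore implies
$$\rho\|\hat\theta'-\theta\|\le C\sqrt{\ell/N}.\tag{10}$$
For $N=T$ the right side is $o(1)$, which proves the claim for the next stage. Condition 1 follows by taking $\eta$ small.

Level $W$ is reached after $O(T\ell)=o(n)$ samples, leaving at least $cn$ sweeps. By (10), the final error in $\theta$ is then below the grid spacing. This is condition 2.

### 4.2. Concentric Regions

Take $\theta_j^0=0$. To present a window $z=(z_1,\dots,z_p)$, emit the samples $1,z_p,\dots,z_1$. When such strings are concatenated, every other window contains a sample equal to 1. It therefore lies in $\mathcal R_J$, where the output is at most $p\eta$ in modulus.

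In the first phase, cycle through the following windows:

- $e_1,\dots,e_p$, which lie in $\mathcal R_J$;
- $(\eta/W)e_1$, which lies in $\mathcal R_1$;
- $\gamma_je_p$ and $\gamma_je_p+(\eta/W)e_1$, which lie in $\mathcal R_j$, for $1<j<J$.

Each occurs at least $cn$ times. An accurate estimate thus determines $w_J$, each $h$ and each $g/W$ to within $C\sqrt{\ell/n}$, and hence exactly.

A sweep presents the probes with $u=e_1,\dots,e_d$ for each $j<J$. For small $\eta$ these lie in the intended regions. This proves (a).

### 4.3. Wedges

Here $d=p-1$. Choose nonzero $\beta_j\in\operatorname{int}I_j$ such that one has modulus below 1 and another has modulus above 1. This is possible because two of the intervals are unbounded. Put $\theta_j^0=\beta_je_d$.

In the first phase, repeat a fixed string whose windows include a basis from the interior of each wedge, scaled by $\eta/W$. This identifies all gains as before. End the phase with $d$ samples equal to $\eta/W$.

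Now measure samples in units of $\eta\rho/W$, and let $u$ list the last $d$ of them, most recent first. *Move $j$* emits $\hat\theta_j^{\mathrm T}u$. Fix $B\ge2$ larger than all $|\beta_j|$ and $1/|\beta_j|$, and put $H=2dB^2$. Suppose that
$$\frac1{2B^2}\le|u_i|\le HB^2\qquad\text{for all }i.\tag{11}$$
Then $\hat\theta_j^{\mathrm T}u/u_d=\beta_j+O(\sigma)$. For small $\sigma$, move $j$ therefore produces a probe in $\mathcal R_j$.

View the samples as $d$ interleaved strands. Each move multiplies the current strand by a factor with modulus in $(1/B,B)$. One move expands and another contracts, by factors whose moduli are bounded away from 1.

A sweep performs the following for each pair $(i,j)$ with $i\le d$ and $j\le J$. Give one strand the target $H$ and the others the target 1. Expand the current strand if its modulus is below its target, and contract it otherwise. After $O(1)$ moves every strand is within a factor $B$ of its target, and it remains so. Continue until the strand with target $H$ occupies position $i$ of $u$, and then make move $j$ once.

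These operations preserve (11). So does a change of level between sweeps, which divides $u$ by at most 2. In particular, $|y[t]|\le\eta HB^2\le1$.

For fixed $j$, the $d$ vectors $u$ used in these final moves form a matrix. Its diagonal entries have modulus at least $2dB$, and its other entries have modulus at most $B$. Its smallest singular value is thus at least 1, so we have constructed a sweep. Together with Theorem 1(a), this proves (b). ∎

## 5. THE REGRET WITHOUT A PENALTY

Finally, we evaluate the quantity bounded in [1, Theorem 2]. Linear growth for unconstrained regression vectors is due to Chen et al. [7]. The next result shows that it persists for overlapping windows.

**Theorem 4:** *For every $p\ge2$, every partition and every $n$, $R_n(\infty)=n$.*

*Proof.* Predicting zero gives $R_n(\infty)\le n$. For the converse, let the $x[t]$ be independent uniform signs and fix $B\ge2$. Set $y[1]=1$, $\beta_2=B+2$ and, for $t\ge2$,
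$$y[t]=\beta_t\,y[t-1],\qquad\beta_{t+1}=\beta_t-\frac{x[1]x[t]}{y[t-1]} .$$
By induction, $y[t]\ge B^{t-1}$ and $\beta_t\in[B,B+4]$. Since $y^t$ is a function of $x^{t-1}$, every sequential regressor has expected loss at least $n$.

Use the weights $x[1](1,-\beta_{n+1},0,\dots,0)$ in all regions. The output is $x[1]$ at time 1. At time $t\ge2$ it is
$$x[1]\,y[t-1](\beta_t-\beta_{n+1})=\sum_{k=t}^nx[k]\frac{y[t-1]}{y[k-1]},$$
which is within $1/(B-1)$ of $x[t]$. Dividing the observations by $(B+4)^n$ and multiplying the weights by the same number makes $|y[t]|\le1$. Hence $R_n(\infty)\ge n-n/(B-1)^2$. Let $B\to\infty$. ∎

## 6. CONCLUSIONS

The rate $Jp\ln n$ describes piecewise linear regression of order $p\ge2$ when the batch weights are small. For larger weights we have found the leading term of the min-max regret for one region, for the worst partition into any number of regions, and for concentric regions with $p=2$. For concentric regions with $J\ge2$ and $p\ge3$, a gap of $2(p-2)\ln W$ remains between our bounds. The scalar case $p=1$ has not been treated here.
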